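# Limits of Input Selection for Synchronization in Signed Kuramoto Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kuramoto network that does not synchronize by itself can be made to do so by controlling the phases of some oscillators. Sahabandu, Clark, Bushnell and Poovendran selected such inputs in signed networks, held them at one constant phase, and left time-varying inputs as future work. We ask how many of the $n$ oscillators can remain free when the network must lock to a prescribed frequency, taken to be zero. We first construct an undirected signed network, with arbitrarily small frequency differences, in which inputs at one constant phase synchronize almost no initial state unless at most three oscillators are free. Other networks need $n-2$ inputs under any common time-varying signal, or $n/2-1$ inputs under any independent signals. We then consider independent signals chosen with knowledge of the initial state. In every signed, directed, heterogeneous network, they attain a static upper bound on the number of free oscillators, up to a factor $1+\epsilon$ in coupling strength and a factor $O(\epsilon^{-4})$ in the count. In particular, an absolute constant fraction can stay free whenever each natural frequency is smaller in magnitude than half the Euclidean norm of the incoming weights.

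## I. Introduction

The Kuramoto model [1] describes synchronization in power grids [2] and in many physical and biological systems. Repulsive couplings, one-way couplings and unequal natural frequencies can each prevent a network from synchronizing. One remedy is to turn some oscillators into inputs, whose phases are imposed from outside.

Sahabandu et al. [3] treated all three difficulties together. They pinned every input at phase zero, gave a spectral sufficient condition for synchronization, and proposed a submodular algorithm to meet it. They closed by proposing the design of time-varying input signals for heterogeneous networks.

This leaves two questions. First, how many inputs could a better sufficient condition save? Second, how many more could time-varying signals save?

In this paper we show that, in the worst case, the first saving is at most three inputs, while the second is linear in the network size. Our contributions are as follows.

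- For the inputs of [3], we construct a directed homogeneous network that needs $n-2$ inputs to synchronize from almost every initial state. We also construct an undirected heterogeneous network that needs $n-3$ inputs to synchronize from any set of positive measure, at every coupling strength.
- We prove that locking to frequency zero can require $n-2$ inputs under a common time-varying signal, and $n/2-1$ inputs under independent signals.
- We show that, with independent signals that may depend on the initial state, the only obstruction is that coupling fields must be large enough to offset natural frequencies. This holds in every network, up to a factor $1+\epsilon$ in coupling and $O(\epsilon^{-4})$ in the number of free oscillators. The proof uses a new $\ell_1$ selection theorem for principal submatrices.
- For $\pm1$ weights, large in-degrees and natural frequencies up to $\kappa\sqrt{\text{in-degree}}$, we show that the worst-case free fraction under independent signals is $e^{-\kappa^2/2}$, up to factors polynomial in $\kappa\ge1$.

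Section II reviews related work, and Section III gives preliminaries. Section IV formulates the problem. Section V proves the lower bounds. Section VI selects time-varying inputs, and Section VII determines the heterogeneity they tolerate. Section VIII concludes.

## II. Related Work

Sufficient conditions for synchronization under positive couplings were derived in [4] for a pacemaker and in [5] for a selected input set. In [6], driver nodes were chosen to stabilize a target locked state. Signed networks without input selection were analyzed in [7] for acyclic graphs and oriented cycles, and in [8] for two structured families. Time-varying forcing of identical oscillators was studied in [9]. These works give conditions for a given network or family. We know of no earlier result that leaves a constant fraction of an arbitrary signed directed network free, even for identical oscillators.

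Bourgain and Tzafriri [10] showed that a matrix with zero diagonal has a principal submatrix of linear size and small relative operator norm. We need an $\ell_1$ comparison that holds in every direction. The closest result is the linear-size $\ell_1$ sparsifier of Reis and Rothvoss [11], which reweights the generators of a zonotope in a fixed space. In our problem, one set indexes both the coordinates and the generators removed, and reweighting is not allowed.

We borrow several ideas. Measuring Minkowski differences chord by chord comes from [11]. Tracking the Gaussian measure of a convex set, one vector at a time, goes back to Banaszczyk [12]. We also use a leave-one-out estimate of leverage scores as in [13], Gaussian rounding as in [14], and column deletion by factorization as in [10], [15]. The lower bounds use the diagonal-plus-rank-two form of the all-to-all Jacobian [16] and the Watanabe–Strogatz constants of motion [17], [18].

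## III. Notation and Preliminaries

### A. Notation

Let $\mathbb T$ and $\mathbb D$ be the unit circle and the closed unit disc in $\mathbb C$, and let $\mathrm i=\sqrt{-1}$. The submatrix of $A$ with rows $U$ and columns $S$ is $A_{US}$, and $A_i$ is row $i$. The coordinate vectors are $e_i$, and $\|\cdot\|$ is the spectral norm. The standard Gaussian measure is $\gamma$. For sets $C$ and $I$, let $C\ominus I=\{p:p+I\subseteq C\}$. A set is symmetric if $C=-C$.

### B. Convexity and Dynamics

**Proposition 1** (Šidák–Khatri [19]). If $C$ is closed, convex and symmetric, and $L=\{p:|u^Tp|\le1\}$, then $\gamma(C\cap L)\ge\gamma(C)\gamma(L)$.

**Proposition 2** (Pietsch factorization, [15, Theorem 2.2]). Every real matrix factors as $G=M\Delta$, where $\Delta$ is diagonal, $\operatorname{tr}\Delta^2=1$, and $\|M\|\le\sqrt{\pi/2}\,\max_{\|x\|_\infty\le1}\|Gx\|_2$.

**Proposition 3** (Filippov selection and Filippov–Ważewski relaxation [20]). Let $f(\theta,w)$ be a smooth vector field on a torus that is real-affine in $w\in\mathbb C^S$. Let $\theta$ be absolutely continuous on a bounded time interval, with $\dot\theta\in f(\theta,\mathbb D^S)$ almost everywhere. Then $\theta$ is a uniform limit of solutions with the same initial state and measurable controls in $\mathbb T^S$.

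**Proposition 4** (consequence of the center-stable manifold theorem [21]). For a smooth flow on a torus, consider an equilibrium whose Jacobian has an eigenvalue with positive real part. The initial states that converge to it form a set of measure zero.

## IV. Problem Formulation

A network consists of a real $n\times n$ matrix $A$ with zero diagonal and natural frequencies $\omega\in\mathbb R^n$. The entry $A_{ij}$ is the influence of oscillator $j$ on oscillator $i$, written $K_{ji}$ in [3]. The network is undirected if $A=A^T$. Let $S$ be the set of inputs, and let its complement $U$ be the set of *free* oscillators. With $x_j=e^{\mathrm i\theta_j}$, each $i\in U$ obeys

$$\dot\theta_i=\omega_i+\sum_jA_{ij}\sin(\theta_j-\theta_i)=\omega_i+\operatorname{Im}\big(\bar x_i(Ax)_i\big).\tag{1}$$

We call $(Ax)_i$ the coupling field at $i$. Changing the diagonal of $A$ does not change (1).

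**Definition 1** (Inputs). The inputs are *constant* if $\theta_j\equiv0$ for all $j\in S$, as in [3]. They carry a *common signal* if they all equal one measurable function of time. They carry *independent signals* if each is an arbitrary measurable function of time. Signals may depend on the initial state.

**Definition 2** (Synchronization). A trajectory *synchronizes* if $\dot\theta_i(t)\to0$ for every $i\in U$.

As in [3], the target frequency is zero. A target $\nu$ corresponds to replacing $\omega$ by $\omega-\nu\mathbf 1$.

The conditions of [3] require the symmetric part of their edge-indexed matrix $D(S)^T\hat D(S)K(S)$ to be positive definite. Two edges entering the same free oscillator give parallel columns of $\hat D(S)K(S)$, and hence a kernel vector. Those conditions therefore make every oscillator of in-degree at least two an input.

**Problems Studied:** How large can $U$ be under (i) constant inputs (Sections V-A and V-B), (ii) a common signal (Section V-C), and (iii) independent signals (Sections V-C, VI and VII)?

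## V. Lower Bounds on the Number of Inputs

### A. Constant inputs: Homogeneous case

**Theorem 1.** For every $n\ge3$ there is a directed signed network with $\omega=0$ in which, under constant inputs with $|U|\ge3$, a nonempty open set of initial states fails to synchronize.

*Proof.* Consider the planar system

$$\dot y=ay+2\sin\psi,\qquad \dot\psi=-b\sin\psi-y\cos\psi.\tag{2}$$

For $a=b=1$, the variable $u=\operatorname{artanh}(\sin\psi)$ satisfies, near the origin,

$$\ddot u+(\cosh u-1)\dot u+2\tanh u-\sinh u=0.$$

The damping is positive for $u\neq0$, and $2\tanh u-\sinh u$ has the sign of $u$ for small $u$. By LaSalle's principle, the origin is asymptotically stable. A converse Lyapunov function gives a small compact neighborhood on whose smooth boundary the field points strictly inward.

The Jacobian at the origin has trace $a-b$ and determinant $2-ab$. So for $a>b$ close to $1$, the field still points inward, and its only zero in the neighborhood is a source at the origin. Removing a small open ellipse leaves a compact set $N_{ab}$ with nonempty interior. The field has no zero on $N_{ab}$ and points strictly inward on its boundary. Both properties survive all sufficiently small time-dependent perturbations.

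Number the oscillators $0,\dots,n-1$, and fix $\rho_1>\dots>\rho_{n-1}$ close to $1$. Oscillator $0$ has no incoming edge. For $1\le i<j$ and a large number $L$, set

$$A_{ji}=L^j,\qquad A_{ij}=-2L^{-j}.$$

For $i\ge1$, choose $A_{i0}$ so that row $i$ sums to $-\rho_i$. Then

$$\dot\theta_i=\rho_i\sin\theta_i+\sum_kA_{ik}\big[\sin(\theta_k-\theta_i)+\sin\theta_i\big],$$

and the bracket vanishes when $\theta_k=0$.

Let $i<j$ be the two smallest nonzero elements of $U$. Write $\theta_i=L^{-j}y$ and $\theta_j=\pi+\psi$. If $\theta_0=0$, then on $N_{\rho_i\rho_j}$ the pair $(y,\psi)$ obeys (2) with $(a,b)=(\rho_i,\rho_j)$ and error $O(1/L)$, whatever the oscillators $k>j$ do. If oscillator $0$ is free, its phase is constant, and taking it near $0$ adds an arbitrarily small error.

For large $L$, trajectories starting in $N_{\rho_i\rho_j}$ therefore stay there, with $|\dot y|+|\dot\psi|$ bounded below. One $L$ serves all pairs. ∎

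### B. Constant inputs: Heterogeneous case

Heterogeneity permits a stronger failure in a simpler network. Take $n-1$ leaves that repel one another with unit weight, and a hub joined to each leaf with weight $n-4$. Equivalently, $A_{ij}=-v_iv_j$ for $i\ne j$, where

$$v_0=-(n-4),\qquad v_1=\dots=v_{n-1}=1.$$

**Theorem 2.** For every $n\ge5$ there is $q\in(0,1)$ with the following property. In the network above, let $\omega_0=0$ and $\omega_j=\tau q^j$ for $j\ge1$, where $\tau>0$ is arbitrary. Under constant inputs with $|U|\ge4$, the initial states that synchronize have measure zero.

*Proof.* Put $F=\sum_jv_jx_j$ and $v(S)=\sum_{j\in S}v_j$. Then (1) reads $\dot\theta_U=\omega_U-\nabla(|F|^2/2)$.

At an equilibrium, $\rho=|F|$ is positive, because some leaf is free. For $j\in U$, define $\phi_j$ by $v_jx_j=-|v_j|e^{\mathrm i\phi_j}F/\rho$, and let $c_j=|v_j|\cos\phi_j$. The equilibrium equations and the definition of $F$ give

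$$\omega_j=\rho|v_j|\sin\phi_j,\qquad v(S)=\frac F\rho\Big(\rho+\sum_{j\in U}|v_j|e^{\mathrm i\phi_j}\Big).\tag{3}$$

The Hessian of $|F|^2/2$ has the quadratic form

$$Q(\xi)=(c^T\xi)^2+(\omega_U^T\xi/\rho)^2+\rho\sum_{j\in U}c_j\xi_j^2.\tag{4}$$

We first show that there are finitely many equilibria. Once the signs of the $c_j$ are fixed, $\rho$ determines the $\phi_j$. The squared modulus of the bracket in (3) is then an algebraic function of $\rho$. It is analytic for $\rho>\max_{j\in U}\omega_j$ and unbounded, so it equals $v(S)^2$ for only finitely many $\rho$. The bracket has positive imaginary part, so (3) also determines $F$.

Every synchronizing trajectory therefore converges to an equilibrium. By Proposition 4, it suffices to show that $Q$ is never positive semidefinite when $q$ is small.

Suppose instead that $Q\succeq0$ along a sequence of equilibria with $q\to0$ and arbitrary values of $\tau$. Since $\rho\le\sum_j|v_j|$, we may pass to a subsequence on which $U$ is fixed and $\rho$ and $\phi$ converge. Let $l$ be the free leaf of smallest index, and let $W=U\setminus\{l\}$. By (3), $|\sin\phi_j|\le q$ for $j\in W$, so in the limit $c_j=\pm|v_j|$ on $W$. We claim that the limiting values satisfy

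$$\rho+\sum_{j\in W}c_j\xi_j^2\ge0\quad\text{whenever}\quad\sum_{j\in W}c_j\xi_j=-\rho.\tag{5}$$

Before the limit, (4) gives $\rho+\sum_Uc_j\xi_j^2\ge0$ whenever $\omega_U^T\xi/\omega_l=0$ and $c^T\xi=-\rho$. Now $\omega_U/\omega_l\to e_l$, which is linearly independent of the limit of $c$. Every solution of the limiting linear equations is thus a limit of solutions. This proves (5), including when $\rho\to0$.

At most one $c_j$ with $j\in W$ is negative. Otherwise, adding a large multiple of $e_j/c_j-e_{j'}/c_{j'}$ to $\xi$ would violate (5). Let $P$ be the sum of the positive $c_j$ over $W$, and let $k$ be the number of free leaves. If the hub is an input, then $k\ge4$ and $|v(S)|=k-3$. If it is free, then $k\ge3$ and $|v(S)|=n-1-k$.

Suppose that no $c_j$ on $W$ is negative. Then (3) gives $|v(S)|\ge P-1$. In the two cases this says $k-3\ge k-2$ or $n-1-k\ge n+k-6$, and both are false.

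Suppose that one entry is $c_j=-N<0$. Take $\xi_j=(P+\rho)/N$ and all other entries equal to $1$ in (5). This gives $P+\rho\le N$. Since $|W|\ge3$, we have $P\ge2$, so $j$ is the hub. Now (3) gives

$$n-1-k=|v(S)|\le N-P+1=n-2-k,$$

a contradiction. ∎

On this network the conditions of [3] use $n$ inputs. No condition for constant inputs, local or global, can use fewer than $n-3$, however strong the coupling.

### C. Time-varying inputs

The next lemma shows that a group of repelling oscillators cannot be entrained by a field that is weaker than the group itself.

**Lemma 1.** Let $k\ge3$ oscillators obey $\dot\theta_i=\nu+\operatorname{Im}(\bar x_iF)$, where $\nu\ne0$, $F=f(t)-\sum_{j=1}^kx_j$ and $|f(t)|\le H<k-2$. If their initial phases are pairwise distinct, they do not synchronize.

*Proof.* Let $\lambda_i=\operatorname{Re}(\bar x_iF)$ and $r_{ij}=|x_i-x_j|$. From $\dot x_i=\mathrm i\nu x_i+(F-\bar Fx_i^2)/2$ we obtain

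$$\tfrac{d}{dt}\log r_{ij}=-(\lambda_i+\lambda_j)/2.$$

So for distinct $i,j,p,q$, the cross-ratio $r_{ip}r_{jq}/(r_{ij}r_{pq})$ is constant. Hence $r_{ip}r_{jq}\le Cr_{ij}$, where $C$ depends only on the initial state. It follows that at most one oscillator is farther than $\sqrt{Cr_{ij}}+r_{ij}$ from $x_i$. As $r_{ij}\to0$, this gives

$$\lambda_i\le H-(k-2)+o(1),$$

and the same bound holds for $\lambda_j$. Thus $r_{ij}$ increases whenever it is below a fixed threshold, and all distances stay bounded away from zero.

The triangle $x_1x_2x_3$ has area $r_{12}r_{23}r_{13}/4$, which is bounded below. The barycentric coordinates $\alpha_i(t)$ of the origin in this triangle are therefore bounded. They satisfy $\sum\alpha_i=1$ and $\sum\alpha_ix_i=0$, so $\sum_{i\le3}\alpha_i\dot\theta_i=\nu$ at all times. Hence the three velocities cannot all tend to zero. ∎

**Theorem 3.** Consider initial states whose free phases are pairwise distinct.

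1. For every $n\ge5$ there is a directed network in which no common signal synchronizes any such state unless $|S|\ge n-2$.
2. For every factorization $n=rs$ there is a connected undirected network, with $r$ distinct natural frequencies, in which no independent signals synchronize any such state unless $|S|\ge n/2-r$.

Both statements remain true when $\omega$ is multiplied by any nonzero number.

*Proof.* 1) Take the weights of Theorem 2 and delete the edges entering the hub. Give the hub frequency $2\tau$ and the leaves frequency $\tau\neq0$. The hub must be an input. If $k\ge3$ leaves are free, the inputs exert on them a field of modulus $|(n-4)-(n-1-k)|=k-3$. Lemma 1 applies.

2) Form $r$ groups of size $s$, with weight $-1$ inside groups and $1/n$ between groups. Give each group its own nonzero frequency. Suppose a group has $k>s/2+1$ free members. Then $2k\ge s+3$, so $k\ge3$. The field exerted on them by all other oscillators has modulus at most $s-k+(n-s)/n<k-2$, and Lemma 1 applies. Each group therefore needs at least $s/2-1$ inputs. ∎

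A free choice of the target frequency exempts at most one group in part 2. With $r=s$, the network then still needs $n/2-O(\sqrt n)$ inputs.

## VI. Selecting Time-Varying Inputs

A free oscillator can lock only if its coupling field offsets its natural frequency. For $0<\epsilon\le1$, define

$$m=\max_{z\in\mathbb T^n}\#\{i:|(Az)_i|\ge|\omega_i|\},\qquad m_\epsilon=\max_{z\in\mathbb T^n}\#\{i:|(Az)_i|>(1+\epsilon)|\omega_i|\}.$$

These quantities are static: they ignore both stability and basins of attraction.

**Theorem 4.** There is an absolute constant $c>0$ such that the following hold for every network and every $\epsilon\in(0,1]$.

1. If some signals synchronize some initial state, then $|U|\le m$.
2. There are an input set with $|U|\ge c\,\epsilon^4m_\epsilon$, input phases $\theta_S^*$, and an equilibrium $\theta_U^*$ that is exponentially stable under those phases. For every initial state, there are smooth independent signals that equal $\theta_S^*$ after a finite time and drive $\theta_U(t)$ to $\theta_U^*$.

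We proceed in three steps. Lemma 2 and Theorem 5 find a large set whose internal couplings can be cancelled by the inputs. Lemma 3 finds a stable equilibrium on a constant fraction of that set. Lemma 4 steers every initial state toward this equilibrium. We then prove Theorem 4.

**Definition 3** (Thin set). A set $U$ with complement $S$ is *$\eta$-thin* if some real matrix $G$, equal to $A_{UU}$ off the diagonal, satisfies

$$G\,\mathbb D^U\subseteq\eta\,A_{US}\,\mathbb D^S.\tag{6}$$

By comparing support functions, (6) says that $\|G^Ty\|_1\le\eta\|A_{US}^Ty\|_1$ for all $y\in\mathbb C^U$. It suffices to check real $y$, because $\|w\|_1=\frac14\int_0^{2\pi}\|\operatorname{Re}(e^{\mathrm i\phi}w)\|_1\,d\phi$. So it suffices to prove (6) with $[-1,1]$ in place of $\mathbb D$. A subset of an $\eta$-thin set is $\eta$-thin, with the corresponding submatrix of $G$.

The freedom in the diagonal is essential. For the complete graph with unit weights and distinct $i,j\in U$, the vector $y=e_i-e_j$ has $A_{US}^Ty=0$ and $A_{UU}^Ty\ne0$.

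**Lemma 2.** Let $C$ be compact, convex and symmetric. Let $I=[-b,b]$ be a segment with $\|b\|_2\le1$, and let $0<\eta\le1$. Then

$$\gamma(C\ominus I)\ge\tfrac12\gamma(C)\qquad\text{or}\qquad\gamma(C+\eta I)\ge\big(1+\tfrac{\eta}{600}\big)\gamma(C).$$

*Proof.* Suppose that the first inequality fails, so that $\rho=\|b\|_2>0$. Let $u$ be the coordinate along $b/\rho$. The slab $|u|\le1$ has measure greater than $2/3$, so by Proposition 1 it contains at least two thirds of the measure of $C$. The part of $C\setminus(C\ominus I)$ in the slab therefore has measure at least $\gamma(C)/6$.

Consider a line parallel to $b$ that meets $C$ in a chord. Subtracting $I$ removes at most an interval of length $\rho$ at each end of the chord. Adding $\eta I$ attaches an interval of length $\eta\rho$ at each end. If a removed interval meets $[-1,1]$, then the interval attached at that end lies in $[-3,3]$. Its Gaussian measure is then at least $\eta e^{-9/2}$ times that of the removed interval.

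Integrating over all such lines, the gain is at least $\eta e^{-9/2}\gamma(C)/6\ge\eta\gamma(C)/600$. ∎

**Theorem 5.** There is an absolute constant $c_1>0$ such that, for every $\eta\in(0,1]$, every real $n\times n$ matrix has an $\eta$-thin set of size at least $c_1\eta^4n$.

*Proof.* Let $\beta=a\eta^3$, where $a\le1/8$ is an absolute constant fixed below. If $\beta n<1$, take a singleton and $G=0$. Otherwise let $d=\lfloor\beta n\rfloor\ge\beta n/2$.

We first express many columns as short combinations of other columns. Choose a uniformly random $d$-set $J$, with complement $T$. For $i\in J$, let $\Pi_i$ be the orthogonal projection onto the row space of $A_{J\setminus\{i\},\,T\cup\{i\}}$, and put $\ell_i=e_i^T\Pi_ie_i$.

Let $i$ be a uniformly random element of $J$. Given $J\setminus\{i\}$, the projection is fixed and $i$ is uniform among its $n-d+1$ coordinates. Its trace is at most $d-1$, so $\mathbb E\,\ell_i\le2\beta$. Hence we can fix $J$ so that $J'=\{i\in J:\ell_i\le4\beta\}$ has size at least $d/2\ge\beta n/4$.

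For $i\in J'$, the kernel vector $u=e_i-\Pi_ie_i$ satisfies $u_i=\|u\|_2^2=1-\ell_i$. So $b_i=-u_T/u_i\in\mathbb R^T$ satisfies

$$(A_{JT}b_i)_j=A_{ji}\quad(j\in J\setminus\{i\}),\qquad\|b_i\|_2^2=\frac{\ell_i}{1-\ell_i}\le8\beta.\tag{7}$$

We now split $J'$ into two sets $U$ and $P$. Let $\mu$ be the centered Gaussian measure on $\mathbb R^T$ with independent coordinates of variance $8\beta$. Put $I_i=[-b_i,b_i]$, and start from $C=C_0=[-\eta,\eta]^T$. Process the indices $i\in J'$ in any order.

- If $\mu(C\ominus I_i)\ge\mu(C)/2$, put $i$ in $U$ and replace $C$ by $C\ominus I_i$.
- Otherwise, put $i$ in $P$ and replace $C$ by $C+\eta I_i$.

The set $C$ stays compact, convex, symmetric and of positive measure, so it contains $0$. Each step preserves the inclusion $C+\sum_{i\in U}I_i\subseteq C_0+\eta\sum_{i\in P}I_i$. At the end,

$$\sum_{i\in U}I_i\subseteq\eta\Big([-1,1]^T+\sum_{i\in P}I_i\Big).$$

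Apply the linear map $A_{UT}$, and let $G$ have columns $A_{UT}b_i$ for $i\in U$. By (7), $G$ agrees with $A_{UU}$ off the diagonal, and $A_{UT}b_i=A_{U\{i\}}$ for $i\in P$. Since $T$ and $P$ are disjoint subsets of the complement of $U$, the set $U$ is $\eta$-thin.

It remains to count $U$. Let $p$ be the probability under $\mu$ that a given coordinate lies outside $[-\eta,\eta]$. Then

$$p\le2e^{-1/(16a\eta)}\le48(16a\eta)^4.$$

Fix $a$ small enough that $2p\le\eta\beta/9600$ for all $\eta\le1$. Since $\mu(C_0)\ge e^{-2pn}$, Lemma 2, rescaled to $\mu$, gives

$$1\ge\mu(C)\ge e^{-2pn}\,2^{-|U|}\,(1+\eta/600)^{|J'|-|U|}.$$

Taking logarithms,

$$|U|\ge\frac{\eta|J'|}{1200}-2pn\ge\frac{\eta\beta n}{9600}.$$

The theorem follows with $c_1=a/9600$. ∎

For the rest of this section, let $\eta=\epsilon/40000$.

**Lemma 3.** Let $U_0$ be a nonempty $\eta$-thin set with matrix $G$. Suppose that $z\in\mathbb T^n$ satisfies $|(Az)_i|>(1+\epsilon)|\omega_i|$ for all $i\in U_0$. Then there are a set $U\subseteq U_0$ with $|U|\ge10^{-5}|U_0|$ and phases $\theta^*$ such that, for $i\in U$, the numbers $F_i=(Ax^*)_i+G_{ii}x_i^*$ are nonzero and satisfy

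$$|\omega_i|\le(1-24\eta)|F_i|,\qquad\theta_i^*=\arg F_i+\arcsin(\omega_i/|F_i|).\tag{8}$$

Moreover, $\theta_U^*$ is an exponentially stable equilibrium when the other oscillators are held at their phases in $\theta^*$.

*Proof.* Let $d=|U_0|$, let $S_0$ be the complement of $U_0$, and put $B=A_{U_0S_0}$ and $\delta=\epsilon/16$. No row of $B$ is zero, since otherwise (6) would make that row of $A$ zero.

*Step 1: Scaling the rows.* Let $X$ maximize $\prod_iB_iXB_i^T$ among real positive semidefinite matrices with unit diagonal. Put $\sigma_i=(B_iXB_i^T)^{1/2}>0$. First-order optimality gives $\sum_iB_iYB_i^T/\sigma_i^2\le d$ for every such matrix $Y$.

For $i\in U_0$, divide $\omega_i$ and row $i$ of $A$ and $G$ by $\sigma_i$. This affects neither the hypotheses nor (8). We return to the original scale when proving stability.

Taking $Y=\operatorname{Re}(w\bar w^T)$ for $w\in\mathbb T^{S_0}$, and then using convexity and (6), we obtain

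$$\|Bw\|_2\le\sqrt d,\qquad\|Gx\|_2\le\eta\sqrt d\qquad(w\in\mathbb D^{S_0},\ x\in\mathbb D^{U_0}).\tag{9}$$

Averaging $\|Gx\|_2^2$ over sign vectors gives $\sum_{i,j}G_{ij}^2\le\eta^2d$. Removing the diagonal of $G$ therefore yields $\|A_{U_0U_0}x\|_2\le2\eta\sqrt d$.

*Step 2: Choosing input phases.* We find $w\in\mathbb T^{S_0}$ such that $h=Bw$ satisfies $|h_i|\ge|\omega_i|+2\delta$ for at least $d/3888$ indices.

Suppose that at least $d/2$ indices have $|\omega_i|>1/4$. For these, $|(Az)_i|>|\omega_i|+4\delta$. At most $\eta^2d/\delta^2\le d/4$ entries of $A_{U_0U_0}z_{U_0}$ exceed $2\delta$ in modulus. So $w=z_{S_0}$ works.

Otherwise, $L=\{i\in U_0:|\omega_i|\le1/4\}$ has size at least $d/2$. Draw $g\sim N(0,X)$, and put $w=\operatorname{sign}(g)$ and $\zeta=Bg$. Each $\zeta_i$ is standard normal. Since $\mathbb E\,w_jg_k=\sqrt{2/\pi}\,X_{jk}$, we have $\mathbb E\,h_i\zeta_i=\sqrt{2/\pi}$. The event $|h_i|<1/2$ contributes at most half of this expectation.

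Let $N$ count the indices $i\in L$ with $|h_i|\ge1/2$. Hölder's inequality and (9) give

$$\frac d6\le\mathbb E\sum_{i\in L}|h_i|\,|\zeta_i|\,\mathbf 1_{\{|h_i|\ge1/2\}}\le d^{1/2}(3d)^{1/4}(\mathbb EN)^{1/4}.$$

Thus $\mathbb EN\ge d/3888$, and some outcome $w$ works.

By (9), at most $10^{-4}d$ indices have $|h_i|>100$. In either case we obtain a set $W\subseteq U_0$ with $|W|\ge10^{-4}d$ and

$$|\omega_i|+2\delta\le|h_i|\le100\qquad(i\in W).\tag{10}$$

*Step 3: Finding the equilibrium.* For $p\in(\delta\mathbb D)^W$, define

$$\theta_i(p)=\arg(h_i+p_i)+\arcsin\big(\omega_i/|h_i+p_i|\big)\qquad(i\in W),$$

and set $\theta_i(p)=0$ on $U_0\setminus W$. Map $p$ to the coordinatewise nearest-point projection of $(Gx(p))_W$ onto $\delta\mathbb D$. This map is continuous by (10), so Brouwer's theorem gives a fixed point $p^*$. Set $x^*=x(p^*)$ on $U_0$ and $x^*=w$ on $S_0$.

Factor $G=M\Delta$ as in Proposition 2. Delete from $W$ the indices with $|(Gx^*_{U_0})_i|>\delta$ and those with $\Delta_{ii}^2>10^5/d$. By (9) and $\operatorname{tr}\Delta^2=1$, each rule deletes at most $10^{-5}d$ indices. Let $U$ be the remaining set. It has the required size, and $\|G_{UU}\|\le400\eta<\delta$.

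For $i\in U$ the projection is inactive, so $F_i=h_i+p_i^*$. Hence $|\omega_i|+\delta\le|F_i|\le101$. Since $\delta/101\ge24\eta$, this proves (8), and (8) makes $\theta_U^*$ an equilibrium.

*Step 4: Stability.* With $Z=\operatorname{diag}(x_U^*)$, the Jacobian of the scaled system is

$$\mathcal J=\operatorname{Re}(\bar ZG_{UU}Z)-\operatorname{diag}\Big(\sqrt{|F_i|^2-\omega_i^2}\Big).$$

Each square root is at least $\delta$, so $\xi^T\mathcal J\xi\le(400\eta-\delta)\|\xi\|_2^2$. The original Jacobian is $\operatorname{diag}(\sigma_i)\mathcal J$, for which $\sum_i\xi_i^2/\sigma_i$ is a strict Lyapunov function. ∎

**Lemma 4.** Let $U$ be $\eta$-thin with matrix $G$, and let $\theta^*$ satisfy (8) with all $F_i\neq0$. For every initial state and every neighborhood of $\theta_U^*$, some smooth signals bring $\theta_U$ into that neighborhood in finite time and equal $\theta_S^*$ from then on.

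*Proof.* Let $B=A_{US}$, so that $F=Gx_U^*+Bx_S^*$. We first allow the inputs to take any value $w\in\mathbb D^S$. For $\nu\in\mathbb C$,

$$\nu F-Gx_U=\nu Bx_S^*+G(\nu x_U^*-x_U).$$

By (6), we can therefore choose $w$ with $Gx_U+Bw=\nu F$ whenever

$$|\nu|+\eta\|\nu x_U^*-x_U\|_\infty\le1.\tag{11}$$

With this choice, the free oscillators decouple:

$$\dot\theta_i=\omega_i+\operatorname{Im}(\bar x_i\nu F_i).\tag{12}$$

Let $\nu=1-s$ with $0\le s\le2\eta$. By (8), the number $r_i(s)=\omega_i/((1-s)|F_i|)$ has modulus at most $1-22\eta$. So (12) has one stable equilibrium, $\vartheta_i(s)=\arg F_i+\arcsin r_i(s)$, and one unstable equilibrium. Their distance is $2\arccos|r_i(s)|\ge2\sqrt{44\eta}$. Also,

$$|\vartheta_i'(s)|\le\frac1{(1-s)\sqrt{22\eta}}\le\frac1{4\sqrt\eta}.$$

Define the box $\mathcal B(s)=\{\theta_U:\|\theta_U-\theta_U^*\|_\infty\le s/\sqrt\eta\}$. Since $\vartheta(0)=\theta_U^*$, we have $\vartheta(s)\in\mathcal B(s/4)$.

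Start with $\nu=(1-2\eta)e^{\mathrm i\phi}$, for which (11) holds at every state. Choose $|\phi|<\sqrt\eta$ so that no oscillator starts at its unstable equilibrium. This excludes only finitely many $\phi$. The state then tends to $\vartheta(2\eta)+\phi\mathbf 1$, and so enters $\mathcal B(2\eta)$ in finite time.

Once the state is in $\mathcal B(s)$ with $0<s\le2\eta$, use $\nu=1-s$. Condition (11) holds throughout this box, because $\eta(s+s/\sqrt\eta)\le s$. In each coordinate, the box lies within $\frac52\sqrt\eta$ of $\vartheta_i(s)$, so it excludes the unstable equilibrium. Each coordinate thus moves monotonically toward $\vartheta_i(s)$. The state stays in $\mathcal B(s)$ and enters $\mathcal B(s/2)$ in finite time. Finitely many halvings bring it into the interior of the given neighborhood.

By Proposition 3, measurable inputs in $\mathbb T^S$ achieve the same. The final state depends continuously on the input in $L^1$. We may therefore make the input smooth, and equal to $x_S^*$ near the final time. ∎

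*Proof of Theorem 4.* 1) Let $z\in\mathbb T^n$ be a limit point of $x(t)$ along a synchronizing trajectory. Then $\omega_i+\operatorname{Im}(\bar z_i(Az)_i)=0$, and so $|(Az)_i|\ge|\omega_i|$, for every $i\in U$.

2) We may assume $m_\epsilon\ge1$. Let $z$ attain $m_\epsilon$, and apply Theorem 5 to the principal submatrix on the $m_\epsilon$ indices counted. The resulting set $U_0$ is also $\eta$-thin for $A$, since further columns only enlarge the right side of (6).

Lemma 3 gives a set $U$ with $|U|\ge10^{-5}c_1\eta^4m_\epsilon$ and an exponentially stable equilibrium. The set $U$ is $\eta$-thin, so Lemma 4 steers any initial state into the basin of that equilibrium. ∎

The factor $\epsilon^4$ cannot be replaced by a constant. Take the complete graph with unit weights and $\omega_i=(n-1)/(1+2\epsilon)$, so that $m_\epsilon=n$. Summing (1) over a nonempty $U$ shows that synchronization requires $|S|\ge\omega_1$. Hence $|U|\le2\epsilon n+1$.

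## VII. Admissible Heterogeneity

Theorem 4 reduces the question of how much heterogeneity can be tolerated to tail estimates for sums with random signs. Below, "can be left free" means in the sense of Theorem 4, part 2, and $c'>0$ is an absolute constant. Both corollaries are proved in the Appendix.

**Corollary 1.** Suppose that every oscillator has an incoming edge, and that $|\omega_i|\le\kappa\|A_i\|_2$ for all $i$, where $0\le\kappa<1$. Then at least $c'(1-\kappa)^6n$ oscillators can be left free. For every $\kappa>1$, there are networks satisfying the same inequalities in which every oscillator must be an input.

For small $\tau$, Corollary 1 applies to the network of Theorem 2. That network admits at most three free oscillators under the inputs of [3], and a linear number under independent signals.

**Corollary 2.** Let $\kappa\ge1$. Consider networks with weights in $\{0,\pm1\}$, in-degrees $d_i\ge d$, and $|\omega_i|\le\kappa\sqrt{d_i}$.

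1. If $d$ is sufficiently large in terms of $\kappa$, at least $c'\kappa^{-9}e^{-\kappa^2/2}n$ oscillators can be left free.
2. For every $d$ there are arbitrarily large such networks in which no signals synchronize any initial state unless $|U|\le8\kappa e^{-\kappa^2/2}n$.

## VIII. Conclusions

We studied how far input selection for signed Kuramoto networks can be improved. With the constant inputs of [3], or with one common signal and a prescribed target frequency, some networks allow only a bounded number of free oscillators. Independent signals leave a constant fraction free whenever the coupling fields can exceed the natural frequencies by a fixed factor at a constant fraction of the oscillators. They need to vary only during a finite transient.

Our constant $c$ is very small and has not been optimized. The best free fraction under weak heterogeneity lies between a positive constant and $1/2$, and we have not determined it. The selection in Theorem 5 is not shown to run in polynomial time, and our signals depend on the initial state and may vary rapidly. Efficient selection and rate-limited signals are left for future work.

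## Appendix

*Proof of Corollary 1.* Take $\epsilon=(1-\kappa)/2$, so that $(1+\epsilon)\kappa\le1-\epsilon$. Let $z$ be a uniformly random sign vector. The variable $Y=(Az)_i^2$ has mean $\|A_i\|_2^2>0$ and satisfies $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality gives

$$\Pr\big(Y>(1-\epsilon)^2\,\mathbb EY\big)\ge\epsilon^2/3.$$

Hence $m_\epsilon\ge\epsilon^2n/3$, and Theorem 4 applies. For $\kappa>1$, a directed cycle with unit weights and $|\omega_i|=\kappa$ has $m=0$. ∎

*Proof of Corollary 2.* 1) Take $\epsilon=\kappa^{-2}$ and a uniformly random sign vector $z$. For large $d$, the central limit theorem shows that $|(Az)_i|>(\kappa+1/\kappa)\sqrt{d_i}$ with probability at least half the corresponding Gaussian tail. That tail is at least an absolute constant times $\kappa^{-1}e^{-\kappa^2/2}$. This bounds $m_\epsilon/n$ from below, and Theorem 4 contributes the further factor $c\kappa^{-8}$.

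2) Designate $d$ hubs. Let every other oscillator have exactly these hubs as in-neighbors, with each of the $2^d$ sign patterns used equally often. Give each hub any $d$ incoming edges, and let $|\omega_i|=\kappa\sqrt d$ for all $i$.

Fix $z\in\mathbb T^n$, and take $k=\lceil\pi\kappa\rceil$ equally spaced directions in the plane. If $|(Az)_i|\ge\kappa\sqrt d$, then the component of $(Az)_i$ along one of them is at least $\kappa\sqrt d\cos(\pi/k)$. Also, $\cos^2(\pi/k)\ge1-\kappa^{-2}$. By Hoeffding's inequality, the fraction of sign patterns for which this happens is at most

$$k\,e^{-(\kappa^2-1)/2}\le7\kappa e^{-\kappa^2/2}.$$

Thus $m\le d+7\kappa e^{-\kappa^2/2}n$. For large $n$, the claim follows from Theorem 4, part 1. ∎
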